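# Discarding constraints at will: a sharper violation bound and its optimal order in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract—** A robust design can be made less conservative by sampling N independent convex constraints in d variables and then discarding k of them. The standard bound on the probability that the resulting solution exceeds a violation level γ is due to Campi and Garatti and to Calafiore. It requires every discarded constraint to be violated. For feasible programs with unique solutions, we drop this requirement and prove an explicit bound that is strictly smaller whenever d ≥ 2 and k ≥ 1. For d ≥ 2 and γ ≤ 1/2, we then determine the worst-case failure probability over all programs and removal algorithms, up to a factor depending only on d. The standard bound does not always have the right order: if d and the value of that bound are held fixed as k grows, the worst-case failure probability vanishes like ln ln k / ln k.

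## I. INTRODUCTION

Convex programs with uncertain constraints arise throughout robust control. Giving up a small fraction of the constraints can improve performance considerably, and randomization is a practical way to do it. This paper asks how much confidence can be placed in the result when the designer is free to choose which sampled constraints to give up.

### A. Robust programs

We start from

$$\mathrm{RP}:\quad \min_{\alpha\in\mathbb R^d}c^T\alpha\quad\text{subject to: } f_\delta(\alpha)\le0,\ \ \forall\delta\in\Delta ,$$

where α contains the design parameters and δ the uncertain ones. The function $f_\delta(\alpha)$ is real-valued, convex in α and measurable in δ. Given a probability Pr on Δ, the violation of a design is

$$V(\alpha)=\Pr\{\delta:f_\delta(\alpha)>0\}.$$

### B. Randomized approach

Draw $\delta^{(1)},\dots,\delta^{(N)}$ independently from Pr. Let an algorithm $\mathcal A$ discard k of them, and call $\alpha^*_{N,k}$ the optimum under the remaining constraints. We write ℙ for probability over the extractions, and say that the design *fails* if $V(\alpha^*_{N,k})>\gamma$. Put

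$$\Phi(n,j)=\sum_{i=0}^{j}\binom ni\gamma^i(1-\gamma)^{n-i},\qquad r=k+d-1 .$$

Theorem 1 of [1] bounds the failure probability by $\binom Nd\Phi(N-d,k)$ for every algorithm. In [2], [3] this was improved to

$$G=\binom{k+d-1}{k}\Phi(N,r),\tag{1}$$

provided that all discarded constraints are almost surely violated by the solution. For k = 0, (1) is the exact bound of [4]. When the proviso fails, the argument gives the sum of (1) over the possible numbers 0, …, k of violated constraints.

*Example 1 (repeated plants):* If Pr gives positive mass to a single plant, all N extractions coincide with positive probability. No algorithm with 1 ≤ k < N can then meet the proviso.

The binomial prefactor in (1) can be avoided by particular removal schemes [5]. Recent accounts of discarding, with further results for structured and optimal removal, are [6], [7]. Expected violations under arbitrary removal are studied in an abstract setting in [8]. To our knowledge, (1) remains the reference bound for general convex programs and general removal rules.

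We improve on it in two steps. First, restoring one random constraint is unlikely to repair a failed design. This yields a bound below (1), with no condition on the algorithm. Second, designs of low cost necessarily violate many of the same constraints, so their failures tend to occur together. This yields a further logarithmic gain. A family of linear programs shows that, for fixed d ≥ 2 and γ ≤ 1/2, only a constant factor is then left to gain.

## II. VIOLATION RESULTS

Throughout, N ≥ k + d and γ ∈ (0,1). Measurability of the algorithms and solution maps is taken for granted.

*Assumption 1:* Every finite family of constraints is feasible. Almost surely, every program formed by at least N − k of the extracted constraints has a unique solution.

Define

$$T=\sum_{i=0}^{d-1}\sum_{j=0}^{k}\frac{N!}{i!\,j!\,(N-i-j)!}\,\gamma^{i+j}(1-\gamma)^{N-i-j}\tag{2}$$

and

$$\psi(y)=y\ln(e+1/y),\qquad y>0 .$$

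The function ψ is increasing, and $\psi(ay)\le a\psi(y)$ for a ≥ 1.

**Theorem 1:** Under Assumption 1, the following hold for every removal algorithm.

(a) $\mathbb P\{V(\alpha^*_{N,k})>\gamma\}\le T$.

(b) Suppose also that d ≥ 2, γ ≤ 1/2 and Nγ > r. Set $z=(N\gamma-r)/\sqrt{N\gamma}$. Then

$$\mathbb P\{V(\alpha^*_{N,k})>\gamma\}\le C_d\,\psi(T/z^2),$$

where $C_d$ depends only on d. If γ ≤ 1/(2d), one can take $C_d=410d^2$.

*Proof:* see Appendices A–D.

*Remark 1:* We always have T ≤ G, and T < G if d ≥ 2 and k ≥ 1. Indeed, grouping (2) by s = i + j gives

$$T=\sum_{s=0}^{r}w_s\binom Ns\gamma^s(1-\gamma)^{N-s},$$

where $w_s$ counts the binary words of length s with at most d − 1 zeros and at most k ones. These are the prefixes of the $\binom rk$ words with exactly d − 1 zeros and k ones. Hence $w_s\le\binom rk$, while $w_0=1$. In particular, every sample size computed from (1) remains valid when discarded constraints are allowed to be satisfied.

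### A. Comparison with the worst case

Let W = W(N,k,d,γ) be the supremum of the failure probability over all programs and distributions satisfying Assumption 1, and over all removal algorithms. Thus W is the smallest bound that can be stated in terms of these four parameters.

**Theorem 2:** For each d ≥ 2 there are constants $c_d,C'_d>0$ such that, for all k ≥ 0, N ≥ k + d and γ ≤ 1/2,

$$c_d\Psi\le W\le C'_d\Psi,$$

where

$$\Psi=\min\Big\{1,\ G,\ \frac G\ell\ln\Big(e+\frac\ell G\Big)\Big\},\qquad \ell=\ln(e+k).$$

The lower bound already holds for linear programs with finitely many inequalities per uncertainty instance.

*Proof:* see Section III for the lower bound and Appendix E for the upper bound.

For fixed d, (1) therefore has the right order when it is polynomially small in k. If instead G is held at a fixed value, W has order ln ln k / ln k.

*Remark 2:* The gain can also be expressed through the violation level. Fix d ≥ 2 and $\beta<c_d$, and let k → ∞ with N ≥ 3k. By Theorem 2, the threshold for W ≤ β occurs where G has order ln k. Put $t=(N\gamma-k)/\sqrt{k(1-k/N)}$. The classical binomial estimate $\Phi(N,r)\asymp t^{-1}e^{-t^2/2}$, valid for $1\le t=O(\sqrt{\ln k})$, places that threshold at

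$$\gamma=\frac kN+\frac1N\sqrt{k\Big(1-\frac kN\Big)\big(2(d-1)\ln k-3\ln\ln k+O(1)\big)} .$$

Solving G = β gives the same expression with 1 in place of 3. This parallels Bramson's correction for the maximum of branching Brownian motion [9].

*Remark 3:* Formula (2) is the one to use in computations. Its numerical advantage over (1) is usually small, and its practical benefit is the freedom it leaves to the algorithm. With our constants, part (b) improves on part (a) only for very large k. We do not determine the optimal dependence of the constants on d.

## III. A WORST-CASE EXAMPLE

We construct a linear program whose violations form a branching random walk, and use it to prove the lower bound in Theorem 2. The argument is valid for every γ ∈ (0,1).

### A. The program

Fix a large integer Q. A *word* is a sequence $a=(a_1,\dots,a_j)$ in $\{0,\dots,Q\}$, with 0 ≤ j ≤ d. Write $a_{<i}=(a_1,\dots,a_{i-1})$.

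An instance δ is a list of independent labels $\lambda_a$, uniform on {1, …, Q}, one for each word of length less than d. Set $h_a(\delta)=\lambda_a$ if $\lambda_{a_{<i}}<a_i$ at every position i of a. Otherwise set $h_a(\delta)=0$.

Encode words injectively as integer vectors through $\hat a_i=a_i+Q\|\hat a_{<i}\|^2$. The constraint associated with δ consists of the inequalities

$$\alpha_j\ge h_a(\delta)+Q\big(2\hat a^T\alpha_{<j}-\|\hat a\|^2\big),\tag{3}$$

for j = 1, …, d and all words a of length j − 1.

At $\alpha_{<j}=\hat b$, the right side equals $h_a(\delta)+Q\|\hat b\|^2-Q\|\hat a-\hat b\|^2$, which is maximized by a = b. Consequently, for a nonempty set S of instances, minimizing the coordinates in succession gives the point $\hat a$ with

$$a_j=\max_{\delta\in S}h_{a_{<j}}(\delta).\tag{4}$$

This point is the unique minimizer of $\sum_j\varepsilon^j\alpha_j$ when ε > 0 is small. To check this, take a feasible α and let $s_j\ge0$ be its smallest slack in (3) at level j. The right sides are uniformly Lipschitz, so induction gives $|\alpha_j-\hat a_j-s_j|\le C\sum_{i<j}s_i$, with C independent of S. The excess cost is thus at least $\sum_is_i(\varepsilon^i-C\sum_{j>i}\varepsilon^j)$. For small ε, this is positive unless all slacks vanish.

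An instance violates $\hat a$ exactly when $h_{a_{<j}}(\delta)>a_j$ for some j. Apart from label equalities, this means $\lambda_{a_{<j}}>a_j$ for some j. Hence

$$V(\hat a)=1-\prod_{j=1}^d(a_j/Q)+O(d/Q).\tag{5}$$

### B. Removal patterns

A *pattern* is a vector $\kappa=(k_1,\dots,k_d)$ of nonnegative integers with sum k. It prescribes the following steps for j = 1, …, d:

1. Order the unprocessed instances by their labels $\lambda_{a_{<j}}$.
2. Discard the $k_j$ largest, keep the next one, and call its label $a_j$.
3. Declare these $k_j+1$ instances processed.

In the absence of ties, the N − k retained instances produce precisely this word in (4). Our algorithm selects the pattern with the largest violation.

Let Q → ∞ with N fixed. Ties among inspected labels have vanishing probability. Different prefixes of patterns then lead to different words, and hence to fresh labels. Set n = k + d. By (5) and the independence of exponential spacings, the violations converge jointly in law to $1-e^{-Y_\kappa}$, where

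$$Y_\kappa=\sum_{i=0}^{n-1}\frac{E_i^\kappa}{N-i}.$$

For each κ, the $E_i^\kappa$ are independent standard exponentials. If κ and κ′ first differ at position j, they share their first

$$\sum_{i<j}(k_i+1)+\min(k_j,k'_j)+1\tag{6}$$

exponentials, and the remaining ones are independent.

The event $\mathcal B_\kappa=\{1-e^{-Y_\kappa}>\gamma\}$ has probability $q=\Phi(N,r)$, since $1-e^{-Y_\kappa}$ has the law of the n-th smallest of N uniforms. Weak convergence gives

$$W\ge\mathbb P\Big(\bigcup_\kappa\mathcal B_\kappa\Big).\tag{7}$$

### C. Probability of failure

We first control the information carried by a shared prefix. Fix a pattern and omit its index. Put $\Lambda=\ln(1/q)$, and consider the martingale $L_j=\mathbb P(\mathcal B\mid E_0,\dots,E_{j-1})/q$. We claim that, for 1 ≤ J ≤ n,

$$\mathbb P\Big\{\max_{j\le J}L_j>b(J)\ \Big|\ \mathcal B\Big\}\le\frac14,\qquad b(J)=\exp\Big(4+\frac{4\Lambda}{\lfloor n/J\rfloor}\Big).\tag{8}$$

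An exponential variable of rate μ ≤ ν is distributed as one of rate ν plus an independent remainder. The remainder is zero with probability μ/ν, and exponential of rate μ otherwise. Applying this blockwise, we can write Y as an independent remainder plus ⌊n/J⌋ independent copies of the sum of its first J terms, the first copy being that sum itself.

Conditioning on $\mathcal B$ has relative entropy Λ. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. By symmetry among the copies,

$$\mathbb E[L_J\ln L_J]\le\Lambda/\lfloor n/J\rfloor .$$

Stop the submartingale $L_j\ln L_j$ when $L_j$ first exceeds b(J), or at J. Since $s\ln s\ge-1$, the conditional probability in (8), multiplied by ln b(J), is at most $1+\Lambda/\lfloor n/J\rfloor$. This proves (8).

We turn to the lower bound. If k is bounded in terms of d, a single pattern gives $W\ge q\ge c_dG$. So let k be large. We may assume y := G/ℓ ≤ 1. Otherwise we increase γ until G = ℓ, which cannot increase W and leaves Ψ = 1. Set

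$$x=\min\{\ell,\ln(e+1/y)\},\qquad m_1=\Big\lfloor\frac{kx}{16d^2\ell}\Big\rfloor,\qquad m=\Big\lfloor\frac{k}{16d^2}\Big\rfloor .$$

Then 1 ≤ x ≤ ℓ and Ψ ≤ xy.

Use only the patterns with $k_1<m_1$ and $k_2,\dots,k_{d-1}<m$. Their number is $K=m_1m^{d-2}$, so Kq equals xy up to factors depending only on d. By (6), two of them share at most dm exponentials, and at most $m_1$ if their first entries differ.

Let $b_1=b(m_1)$ and $b_2=b(dm)$. Since $\Lambda\le d\ell+\ln(1/y)$,

$$b_1\le e^4(e^x/y)^{1/4}\le2e^4y^{-1/2},\qquad b_2\le e^4(e^\ell/y)^{1/4}\le e^4m_1y^{-1/2},$$

where the last inequality uses that k is large.

Let Z count the patterns for which $\mathcal B_\kappa$ occurs, $\max_{j\le m_1}L_j^\kappa\le b_1$, and $\max_{j\le dm}L_j^\kappa\le b_2$. By (8), $\mathbb EZ\ge Kq/2$. Given the exponentials of κ, another pattern sharing j of them fails with probability $qL_j^\kappa$. Therefore

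$$\mathbb EZ^2\le Kq\,\big[1+Kq\,(b_1+b_2/m_1)\big].$$

The bracket is bounded in terms of d, because $x\sqrt y$ is bounded for y ≤ 1. By (7) and the Cauchy–Schwarz inequality,

$$W\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge c_d\,xy\ge c_d\Psi .\qquad\blacksquare$$

## APPENDIX

### A. Support constraints

We first arrange that every solution is represented by exactly d sampled points. The perturbation follows the heating argument of [4], and the use of auxiliary marks follows [3] (see also [6]).

Attach to each δ two independent uniform variables ξ, ζ on (0,1). Call t = (δ,ξ,ζ) a *point*, and keep the symbol Pr for its law. Write $S_n$ for a sample of n independent points, and S + t for S ∪ {t}.

Fix η > 0. For a finite set S, minimize $c^T\alpha+\eta\|\alpha\|^2$ subject to $f_\delta(\alpha)\le\eta\xi$ for all points of S. Denote the unique solution by x(S) and its cost by v(S).

Call B *irreducible* if deleting any of its points lowers v(B). Apply Helly's theorem to the constraints of S and to the set where the cost is below v(S). It shows that S contains an irreducible B(S) with the same value and at most d points.

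Almost surely, for all subsets B, B′ of an independent sample,

$$B\text{ irreducible and }v(B)=v(B')\ \Longrightarrow\ B\subseteq B'.$$

Indeed, let t ∈ B∖B′. As a function of $\xi_t>0$, v(B) is convex, nonincreasing and eventually equal to v(B∖{t}). It is therefore strictly decreasing wherever it exceeds that value. Since v(B′) does not depend on $\xi_t$, equality has probability zero. Thus the subsets of S with value v(S) are exactly those containing B(S).

Give a d-set D the *rank* $\rho(D)=(v(D),\sum_{t\in D}\zeta_t)$, ordered lexicographically. Distinct d-subsets of a sample almost surely have distinct ranks. For |S| ≥ d, let D(S) be the d-subset of highest rank and put ρ(S) = ρ(D(S)). The set D(S) consists of B(S), padded with the remaining points of largest mark ζ.

Let A(S) be the set of points that either violate x(S), or have a mark exceeding that of some point in D(S)∖B(S). This set depends only on D(S). Put U(S) = Pr(A(S)). The description of D(S) shows that, almost surely, for all subsets S ⊆ S′ of a sample with |S| ≥ d,

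$$\rho(S)\le\rho(S'),\quad\text{with equality iff }(S'\setminus S)\cap A(S)=\emptyset .\tag{9}$$

By (9) and symmetry, every measurable family $\mathcal E$ of d-sets satisfies

$$\mathbb P\{D(S_n)\in\mathcal E\}=\binom nd\,\mathbb E\big[(1-U(S_d))^{n-d};\ S_d\in\mathcal E\big].\tag{10}$$

As in [4], taking all d-sets and all n ≥ d determines the moments of $U(S_d)$. They give $\mathbb P\{U(S_d)\le s\}=s^d$. Substitution in (10) yields

$$\mathbb P\{U(S_n)>\gamma\}=\Phi(n,d-1).\tag{11}$$

We also need the following *quantile fact*. Suppose a measure of total mass s lives on an ordered set, with no ties for almost every pair. Let h(t) be the mass above t. Symmetry gives $\int h^i=s^{i+1}/(i+1)$ for all i ≥ 0. Hence {h ≤ u} has mass min(u,s) for u ≥ 0.

Call a family $\mathcal H$ of d-sets *upper* if $D\in\mathcal H$ and ρ(D′) ≥ ρ(D) imply $D'\in\mathcal H$. Define

$$E(\gamma,\mathcal H)=\{\exists S\subseteq S_N:\ |S|\ge N-k,\ U(S)>\gamma,\ D(S)\in\mathcal H\}.$$

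Write E(γ) when $\mathcal H$ contains all d-sets.

It suffices to prove the bounds of Theorem 1 for ℙ(E(γ)), uniformly in η. To see this, fix a retained set S with original solution $\alpha_S$. We have

$$c^Tx(S)\le c^T\alpha_S+\eta\|\alpha_S\|^2,\qquad f_\delta(x(S))\le\eta\ \text{ on }S .$$

These inequalities hold on the entire segment from $\alpha_S$ to x(S). If the segment had length at least s > 0 along a sequence η → 0, its points at distance s from $\alpha_S$ would accumulate at a second optimum. Thus $x(S)\to\alpha_S$.

Since $U(S)\ge\Pr\{f_\delta(x(S))>\eta\}$, Fatou's lemma gives $\liminf U(S)\ge V(\alpha_S)$. A failure therefore implies E(γ) for all small η. A second application of Fatou's lemma completes the reduction.

Finally, (9) and the absence of ties remain true under any law equivalent to Pr. So do (10), (11) and Lemmas 1 and 2 below, with U computed under that law.

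### B. Proof of Theorem 1(a)

We order the violated constraints by the cost of restoring them. Matoušek [10] used restoration of the cheapest one to connect solutions with different numbers of violations.

**Lemma 1:** For every upper family $\mathcal H$,

$$\mathbb P(E(\gamma,\mathcal H))\le\sum_{j=0}^k\binom Nj\gamma^j\,\mathbb P\{U(S_{N-j})>\gamma,\ D(S_{N-j})\in\mathcal H\}.$$

*Proof:* We first show that, for almost every S with U(S) > γ,

$$\Pr\{t:U(S+t)\le\gamma\}\le\gamma .\tag{12}$$

A point outside A(S) leaves U unchanged. For t ∈ A(S), put

$$h(t)=\Pr\{t'\in A(S):\rho(S+t')>\rho(S+t)\}.$$

Each such t′ satisfies ρ(S + t + t′) > ρ(S + t). By (9), almost all of them belong to A(S + t). Hence U(S + t) ≥ h(t).

The ranks ρ(S + t) are almost surely untied on A(S), since D(S + t) contains t. By the quantile fact, {t ∈ A(S) : h(t) ≤ γ} has mass γ. This proves (12).

On $E(\gamma,\mathcal H)$, choose a witnessing set S that is maximal under inclusion. For each omitted point t, the set D(S + t) still belongs to $\mathcal H$. Maximality forces U(S + t) ≤ γ.

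For a fixed set of j omitted indices, the omitted points are independent of one another and of the retained ones. By (12), they all have this property with conditional probability at most $\gamma^j$. Sum over the omitted sets. ∎

Taking all d-sets and using (11) gives

$$\mathbb P(E(\gamma))\le\sum_{j=0}^k\binom Nj\gamma^j\Phi(N-j,d-1)=T .\qquad\blacksquare$$

### C. Solutions of high cost

We use a theorem of Stanley [11, Ch. II, §§2–3, and Ch. III, §2].

**Theorem 3 (Stanley):** Let $F_1,F_2,\dots$ be subsets of size n − d of an n-set. Suppose that they form a shelling: for each i there is $R_i\subseteq F_i$ such that the subsets of $F_i$ contained in no earlier $F_{i'}$ are exactly those containing $R_i$. Put $h_j=\#\{i:|R_i|=j\}$. Then there is a set of monomials in d variables, closed under taking divisors, with exactly $h_j$ members of degree j for every j.

It follows that

$$(j+1)h_{j+1}\le(j+d)h_j .\tag{13}$$

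Indeed, let a monomial of degree j + 1 send to each divisor of degree j a weight equal to its exponent in the variable removed. It sends j + 1 in total. A monomial of degree j receives at most j + d.

We pass (13) to a continuous limit. A related continuous treatment of h-vectors is given in [12].

**Lemma 2:** If $\mathcal H$ is upper and M is an integer with Mγ ≥ d, then

$$\mathbb P(E(\gamma,\mathcal H))\le2\,\mathbb P\{D(S_M)\in\mathcal H\}\,T .$$

*Proof:* By (10), the function $\vartheta(s)=\mathbb P\{D(S_n)\in\mathcal H\mid U(S_n)=s\}$ does not depend on n ≥ d. We show that it has a nonincreasing version.

List the d-subsets of $S_n$ that belong to $\mathcal H$ as $D_1,D_2,\dots$, in decreasing rank. Put $F_i=S_n\setminus D_i$. Since $\mathcal H$ is upper, a set $I\subseteq F_i$ lies in no earlier $F_{i'}$ exactly when $D(S_n\setminus I)=D_i$. By (9), this means that I contains $R_i=A(D_i)\cap F_i$.

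Theorem 3 applies, and (13) shows that $h_j/\binom{j+d-1}{j}$ is nonincreasing. This also holds if the list is empty. Consequently

$$\frac{\mathbb E\sum_{an<j\le bn}h_j}{\sum_{an<j\le bn}\binom{j+d-1}{j}}$$

cannot increase when (a,b] ⊆ (0,1] is replaced by an interval lying to its right.

Given a fixed d-subset D, the number of other sample points in A(D) is binomial with parameters n − d and U(D). By the law of large numbers, the ratio therefore converges as n → ∞ to

$$\frac{\mathbb P\{S_d\in\mathcal H,\ a<U(S_d)\le b\}}{b^d-a^d}.$$

This is the average of ϑ over (a,b] with respect to the law of $U(S_d)$. Lebesgue differentiation proves the monotonicity.

Lemma 1 and (11) now give $\mathbb P(E(\gamma,\mathcal H))\le\vartheta(\gamma)T$. Also,

$$\mathbb P\{D(S_M)\in\mathcal H\}\ge\vartheta(\gamma)\big(1-\Phi(M,d-1)\big)\ge\vartheta(\gamma)/2,$$

because a binomial median lies between the floor and the ceiling of the mean [13]. ∎

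### D. Proof of Theorem 1(b)

Set M = ⌈d/γ⌉ and p = 1 − r/(Nγ), so that $z^2=N\gamma p^2$. For u > 0, define the upper family

$$\mathcal H_u=\{D:\ \mathbb P\{\rho(S_M)>\rho(D)\}\le u\}.$$

The quantile fact gives $\mathbb P\{D(S_M)\in\mathcal H_u\}=\min(u,1)$.

The next lemma bounds the failures whose violation sets all receive extra weight from one fixed measure.

**Lemma 3:** Let μ be a probability with $d\mu/d\Pr\le1/m$, where 0 < m ≤ 1. Let F be the event that $E(\gamma,\mathcal H_{2u})$ has a witness S with $\mu(A(S))\ge\gamma+1/(2d)$. Then

$$\mathbb P(F)\le\sqrt{5uT}\,\exp\Big(-\frac{mz^2}{72d^2\gamma}\Big).$$

*Proof:* Put σ = p/(6d) and

$$\Pr{}'=\frac{\Pr+\sigma m\mu}{1+\sigma m},\qquad\gamma'=\gamma+\frac{\sigma m}{3d}.$$

Every witness for F has Pr′(A(S)) > γ′. Write ℙ′ for sampling from Pr′, and T′ for (2) evaluated at γ′. Lemma 2 gives

$$\mathbb P'(F)\le2\,\mathbb P'\{D(S_M)\in\mathcal H_{2u}\}\,T' .$$

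Since Pr′ ≤ (1 + σ)Pr, a Pr′-sample can be turned into a Pr-sample as follows. Keep each point independently with probability 1/(1 + σ), and otherwise redraw it from the residual law. If $D(S_M)$ survives, the rank does not decrease. Hence

$$\mathbb P'\{D(S_M)\in\mathcal H_{2u}\}\le2u(1+\sigma)^d\le2ue^{1/6}.$$

For i ≤ r and s ≥ γ, the logarithmic derivative of $s^i(1-s)^{N-i}$ is at most −Np. Thus $T'\le Te^{-Np(\gamma'-\gamma)}=Te^{-2N\sigma^2m}$, and

$$\mathbb P'(F)\le5uTe^{-2N\sigma^2m}.$$

The function $\phi=m\,d\mu/d\Pr$ takes values in [0,1] and has mean m. Therefore

$$\int\frac{d\Pr}{d\Pr'}\,d\Pr=(1+\sigma m)\int\frac{d\Pr}{1+\sigma\phi}\le(1+\sigma m)(1-\sigma m+\sigma^2m)\le e^{\sigma^2m}.$$

By Cauchy–Schwarz, $\mathbb P(F)^2\le\mathbb P'(F)e^{N\sigma^2m}\le5uTe^{-N\sigma^2m}$. Substituting σ proves the lemma. ∎

For 0 < u < 1, let $F_u$ be the event that E(γ) has a witness S with $D(S)\in\mathcal H_{2u}\setminus\mathcal H_u$. We claim that

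$$\mathbb P(F_u)\le\Gamma\sqrt{5uT}\,e^{-uw/2},\tag{14}$$

where, in each of the two cases below, Γ and $w/z^2$ depend only on d.

Independently of $S_N$, draw $D(S_M)$ conditionally on its belonging to $\mathcal H_u$. List its points in random order as $t_1,\dots,t_d$. This set outranks every witness S for $F_u$. Applying (9) to their union shows that, almost surely,

$$\{t_1,\dots,t_d\}\cap A(S)\ne\emptyset .\tag{15}$$

*Case γ ≤ 1/(2d).* Let μ be the law of $t_1$. By (15), every witness has $\mu(A(S))\ge1/d\ge\gamma+1/(2d)$.

For any measurable X, the sample $S_M$ has on average M Pr(X) points in X. Hence $\mu(X)\le M\Pr(X)/(du)$. Lemma 3 applies with $m=du/M\ge8u\gamma/9$. This gives (14) with Γ = 1 and $w=z^2/(41d^2)$.

*Case 1/(2d) < γ ≤ 1/2.* Now $M\le2d^2$. Let $g_i$ be the density of $(t_1,\dots,t_i)$ with respect to $\Pr^i$, with $g_0=1$. By (10), $g_i\le\binom Md/u$. Let $\mu_i$ be the conditional law of $t_i$ given its predecessors. Its density is $g_i/g_{i-1}$.

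Fix a sample in $F_u$ and a witness, and write A = A(S). Let $\pi_i$ be the probability that $t_1,\dots,t_i$ all avoid A. Then $\pi_0=1$, while $\pi_d=0$ by (15). Moreover,

$$\pi_i\ge\tfrac14\big(\pi_{i-1}-\mathbb P\{\mu_i(A)\ge3/4\}\big).$$

Iterating gives $\sum_i\mathbb P\{\mu_i(A)\ge3/4\}\ge4^{1-d}$.

Put $\varepsilon=4^{-d}/d$. The event $g_{i-1}(t_1,\dots,t_{i-1})<\varepsilon$ has probability at most ε. The expected number of indices with both $g_{i-1}\ge\varepsilon$ and $\mu_i(A)\ge3/4$ is therefore at least $4^{-d}$.

Whenever $g_{i-1}\ge\varepsilon$, Lemma 3 applies to $\mu_i$ with $m=\varepsilon u/\binom Md$. The measure $\mu_i$ is independent of $S_N$, and 3/4 ≥ γ + 1/(2d). Averaging over the $t_i$ and summing over i proves (14) with

$$\Gamma=d4^d,\qquad w=\frac{\varepsilon z^2}{36d^2\binom{2d^2}{d}} .$$

*Summation.* Set y = T/w, x = 2 ln(e + 1/y) and $u_0=x/w$. The event E(γ) is covered by $E(\gamma,\mathcal H_{u_0})$ and the events $F_{2^iu_0}$ with $2^iu_0<1$. Lemma 2 and (14) give

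$$\mathbb P(E(\gamma))\le2xy+\Gamma\sqrt{5y}\sum_{i\ge0}\sqrt{2^ix}\,e^{-2^ix/2}.$$

We have $\sqrt s\,e^{-s/4}\le1$, $2^i\ge i+1$ and x ≥ 2. The sum is thus at most

$$\frac{e^{-x/4}}{1-e^{-1/2}}\le\frac{\sqrt y}{1-e^{-1/2}} .$$

Hence $\mathbb P(E(\gamma))\le4\psi(y)+6\Gamma y\le10\Gamma\psi(T/w)$. The inequality $\psi(ay)\le a\psi(y)$ completes the proof, and gives $C_d=410d^2$ in the first case. ∎

### E. Proof of the upper bound in Theorem 2

Theorem 1(a) and Remark 1 give W ≤ min(1,G). It remains to bound W by a multiple of ψ(G/ℓ). Since ψ(y) ≥ y, this is immediate if G > ℓ or if k is bounded by an absolute constant.

Suppose then that G ≤ ℓ and k is large. As d ≥ 2,

$$q=\Phi(N,r)\le\frac{\ell}{k+1}<\frac12 .$$

The binomial median property implies N γ > r. It also shows that a binomial variable with parameters N and r/N is at most r with probability at least 1/2. Comparing the two Bernoulli product measures by Cauchy–Schwarz gives

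$$\frac14\le q\Big(1+\frac{(\gamma-r/N)^2}{\gamma(1-\gamma)}\Big)^N\le q\,e^{2z^2}.$$

Therefore $z^2\ge\frac12\ln\frac{k+1}{4\ell}\ge\ell/4$ for large k. By Theorem 1(b),

$$W\le C_d\,\psi(4G/\ell)\le4C_d\,\psi(G/\ell).\qquad\blacksquare$$
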